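# A Short Proof of the Bottom Set Theorem as Stated, and the Limits of Its Stronger Readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Železný's bottom set theorem says that a relational feature of size at most $n$ can be found in time polynomial in $n$ if the acceptable features are those contained in a polynomial-time computable bottom set. I prove the printed statement in one paragraph, without Horn clauses or any cited result. Its hypothesis turns out to be degenerate, so I also treat containment up to renaming of variables. I prove that version for each fixed template, and by a single algorithm, polynomial for each template, when the bottom sets are nested. With renaming and one polynomial bound in both $n$ and the template length, the assertion is equivalent to P = NP. The original proof does not reach that version either, since it treats an NP-hard optimization step as tractable.

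## 1 Introduction

The subject of this paper is the search for conjunctions like

```
hasCar(C),hasLoad(C,L),box(L)
```

where every variable is both produced as an output and consumed as an input. The train vocabulary and the following framework come from Železný [9].

**Definition 1.** *An* atom *is a predicate symbol applied to a tuple of variables from an infinite set $V$. An* expression *is a finite set of atoms. Write $e \preceq t$ if some substitution $V \to V$ maps $e$ into $t$. Write $e \approx f$ if some bijective substitution, called a* renaming*, maps $e$ onto $f$. Write $f \sqsubseteq e$ if some renaming maps $f$ into $e$.*

**Definition 2.** *A* template *$\tau$ is an expression $t_\tau$ whose argument places are divided into* inputs *and* outputs*. An expression $e \preceq t_\tau$ inherits these modes. A variable of $e$ is* proper *in $e$ if it occurs there in both modes. A* $\tau$-feature *is a non-empty $f \preceq t_\tau$ all of whose variables are proper in $f$.*

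As suggested in [9, footnote 1], each predicate symbol occurs at most once in $t_\tau$, so that modes are unambiguous. The proof of Theorem 1 does not depend on this convention. I write $|\tau|$ for the length of the encoding of $\tau$.

**Definition 3.** *Let $T$ be a set of templates, and let $E$ assign a set of expressions to each $\tau \in T$. A $\tau$-feature $f$ is* acceptable *if $f \approx f'$ for some $f' \in E(\tau)$. Given $\tau \in T$ and $n$ in unary, the* feature existence problem *asks for an acceptable $\tau$-feature with at most $n$ atoms, or for "NO" if there is none.*

Renaming preserves size, being a feature, and acceptability.

**Definition 4.** *Let $\bot(\tau,n) \preceq t_\tau$ be an expression for each $\tau \in T$ and each $n$. The two forms of the* bottom set hypothesis *require, for all $\tau \in T$ and all $\tau$-features $f$,*

$$f \text{ is acceptable} \iff f \subseteq \bot(\tau,|f|), \tag{L}$$

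$$f \text{ is acceptable} \iff f \sqsubseteq \bot(\tau,|f|). \tag{R}$$

*The bottom sets are* nested *if $\bot(\tau,n) \sqsubseteq \bot(\tau,n+1)$ for all $\tau$ and $n$.*

Theorem 1 of [9] is stated with the literal form (L), while the surrounding discussion and the examples use the renaming form (R). The instance size there is $n$ alone, and the size of the template is held fixed when bottom sets are estimated [9, Definition 4 and footnote 5]. Theorem 1 below covers both the printed statement, with no restriction on templates, and the renaming form under this fixed-size convention.

The only earlier argument I know for the theorem is that of [9]. It encodes features as models of a Horn formula, proves the encoding correct in two lemmas, and invokes a third lemma to obtain a model with the fewest false variables. Section 3.1 shows that this last task is NP-hard, even for a fixed template. A Horn reduction also appears in [8]. Later work of Kuželka and Železný [7] constructs the special class of tree-like features directly.

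## 2 The Bottom Set Theorem

The theorem needs no preparation. Part (a) is the statement printed in [9].

**Theorem 1.** *Let $\bot(\tau,n) \preceq t_\tau$ be computable in time polynomial in $n$.*

*(a) If (L) holds, the feature existence problem for $T$ and $E$ can be solved in time polynomial in $n$.*

*(b) If (R) holds, it can be solved in time polynomial in $n$ for each fixed $\tau \in T$. One algorithm and one polynomial suffice if $|\tau|$ is bounded on $T$.*

*Proof.* (a) Suppose an acceptable feature $f$ contains a variable. Exchange it with a variable absent from the finite set $\bot(\tau,|f|)$. The result is an acceptable feature of the same size that is not contained in $\bot(\tau,|f|)$, contradicting (L). So acceptable features consist of atoms of arity zero. Conversely, any $m \geq 1$ such atoms of $\bot(\tau,m)$ form a feature, since $\bot(\tau,m) \preceq t_\tau$ and there is no variable to check. This feature is acceptable by (L). It therefore suffices to compute $\bot(\tau,m)$ for $m=1,\dots,n$, and to return $m$ of its atoms of arity zero as soon as it has that many. If this never happens, answer "NO".

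(b) Fix $\tau$. If it has no acceptable feature, always answer "NO". Otherwise let $f_\tau$ be a smallest one, which does not depend on $n$. Return $f_\tau$ if $n \geq |f_\tau|$, and "NO" otherwise. If $|\tau|$ is bounded, then $T$ is finite and these answers form one finite table. □

The algorithm in (a) is the same for all templates, and it obeys a single polynomial bound whenever the computation of $\bot$ does. The proof also shows that (L) is degenerate, since it excludes every feature with a variable.

The argument for (b) is the standard one for problems monotone in a size bound; see, for example, [2, Section 1.1]. It makes no use of the bottom set and does not say how to find $f_\tau$. I will now give an explicit algorithm for nested bottom sets. Those in [9, Example 3] are of this kind, as they are built by successively adding atoms.

For $e \preceq t_\tau$, obtain $K(e)$ by repeatedly deleting an atom that contains a variable not proper in the current expression, until no such atom remains. This takes polynomial time. It is the familiar propagation procedure for Horn formulas [3], carried out directly on atoms.

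**Lemma 1.** *$K(e)$ is empty or a $\tau$-feature, and it contains every $\tau$-feature $f \subseteq e$.*

*Proof.* When the deletions stop, all remaining variables are proper. As long as $f$ lies in the current expression, every variable of $f$ is proper there, so the next deleted atom is not in $f$. □

**Theorem 2.** *Let the bottom sets be nested and satisfy (R). Suppose one algorithm computes them from $(\tau,n)$, in time polynomial in $n$ for each $\tau$. Then the following algorithm solves the feature existence problem in time polynomial in $n$ for each $\tau$.*

> For $m=1,\dots,n$: compute $K_m = K(\bot(\tau,m))$, examine its $m$-element subsets, and stop with the first one that is a $\tau$-feature. If all rounds fail, answer "NO".

*Proof.* By (R) and Lemma 1, round $m$ succeeds exactly when an acceptable feature of size $m$ exists, and any feature it returns is acceptable. So the algorithm is correct.

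If $\tau$ has an acceptable feature, the algorithm stops by round $|f_\tau|$, however large $n$ is. The cost of these rounds depends only on $\tau$.

If $\tau$ has none, then $|K_m| < m$ in every round. Indeed, if $|K_m| \geq m$, then $K_m$ is a feature by Lemma 1, and nesting gives $K_m \sqsubseteq \bot(\tau,|K_m|)$, so $K_m$ is acceptable by (R). Hence there are no subsets to examine, and the algorithm only computes and prunes $n$ bottom sets. □

*Example 1.* Let $t_\tau$ be the expression displayed in the introduction, with inputs at the first place of `hasLoad` and at the place of `box`. Let every bottom set equal $t_\tau$, and let $E(\tau)$ consist of its subsets. Nothing is pruned, the first two rounds fail, and round 3 returns $t_\tau$. If `box(L)` is removed from the template, pruning deletes `hasLoad(C,L)` and then `hasCar(C)`. The answer is then "NO", with no subset examined.

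## 3 Smallest Features and Varying Templates

Under (R), two questions remain:

- Can the dependence on $\tau$ in Theorem 2 be made polynomial, for instance by the Horn reduction?
- Can the nesting assumption be dropped from Theorem 2?

I prove neither strengthening. Instead I show that each would settle an open problem of complexity theory.

Hardness of maximizing the number of true variables under Horn constraints is known [5]. The complexity of feature construction is also studied in Kuželka's thesis [6]. I recall NP-hardness results there but have not compared them with the ones below, so I claim no priority for hardness as such. The point here is that hardness persists under the bottom set hypothesis.

### 3.1 Smallest Features

An instance $I$ of *exact cover by 3-sets* is a family $F$ of three-element subsets of $\{1,\dots,3k\}$, where $k \geq 1$. It is *positive* if $k$ members of $F$ cover all the points. Deciding this is NP-complete [4, problem SP2].

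Let $\sigma$ be the template with $t_\sigma = \{\mathtt{link}(C,C,X),\ \mathtt{set}(X,X,X)\}$, whose inputs are the first place of `link` and all places of `set`. With $C_{3k+1}=C_1$, put

$$B(I) = \{\mathtt{link}(C_i,C_{i+1},X_i) \mid 1 \leq i \leq 3k\} \cup \{\mathtt{set}(X_a,X_b,X_c) \mid \{a,b,c\} \in F,\ a<b<c\}.$$

Then $B(I) \preceq t_\sigma$.

**Lemma 2.** *Every $\sigma$-feature in $B(I)$ has at least $4k$ atoms. One with exactly $4k$ atoms exists iff $I$ is positive.*

*Proof.* A feature in $B(I)$ has a variable, hence an output place, hence a `link` atom. The output $C_{i+1}$ of the $i$-th `link` atom is an input only in the cyclically next one. So the feature contains all $3k$ `link` atoms. Each $X_i$ then needs an input occurrence, so the `set` atoms of the feature cover all the points. Conversely, the `link` atoms together with any cover form a feature. Every cover has at least $k$ members, and one with exactly $k$ exists iff $I$ is positive. □

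This locates a gap in [9]. The proof of the theorem there applies its Lemma 3 to the Horn encoding together with the non-emptiness clause, in order to find a smallest feature inside a given expression. By Lemma 2, that task is NP-hard even for the fixed template $\sigma$. The cited algorithm [3] finds a model with the fewest *true* variables. In the encoding of [9], that model corresponds to the largest feature, namely $K(e)$.

### 3.2 Varying Templates

The *parameterized halting problem* asks whether a nondeterministic Turing machine $A$ accepts the empty input within $s$ steps. It is not known whether one algorithm decides it in time polynomial in $s$ for each fixed $A$ [2]. Chen and Flum [1] showed that such an algorithm exists iff the propositional tautologies have a p-optimal proof system.

**Theorem 3.**

*(a) There are $T$, $E$ and nested bottom sets satisfying (R), computed by one algorithm within one polynomial bound in $n$, for which the feature existence problem with input $(\tau,n)$ is NP-hard.*

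*(b) There are $T$, $E$ and bottom sets satisfying (R), computed by one algorithm in time polynomial in $n+|\tau|$, with the following property. If one algorithm solves their feature existence problem in time polynomial in $n$ for each $\tau$, then one algorithm decides the parameterized halting problem in time polynomial in $s$ for each $A$.*

*Proof.* In both parts I specify $T$ and $\bot$, and let $E(\tau)$ be the set of $\tau$-features $f$ with $f \subseteq \bot(\tau,|f|)$. Then (R) holds by definition.

(a) For each exact cover instance $I$, turn $B(I)$ into a template $\tau_I$ by numbering the predicate symbols of its atoms so that they are all distinct. Keep the modes, and list the `link` atoms first, in order. The proof of Lemma 2 applies unchanged to the subsets of $t_{\tau_I}$. Let $T$ consist of these templates, and put

$$\bot(\tau_I,n) = \begin{cases} t_{\tau_I} & \text{if } n \geq 4k,\\ \emptyset & \text{otherwise.}\end{cases}$$

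These sets are nested. Reading at most $n+1$ atoms decides whether $n \geq 4k$, and in that case there are only $O(n^3)$ atoms to copy. So one polynomial in $n$ bounds the computation of $\bot$. By Lemma 2, the answer to $(\tau_I,4k)$ is a feature iff $I$ is positive.

(b) By NP-completeness, one can compute from $A$ and $s \geq 1$, in time polynomial in $|A|+s$, an exact cover instance $I(A,s)$ that is positive iff $A$ accepts the empty input within $s$ steps. Adding three new points and the triple formed by them preserves the answer. So I may assume that $I(A,s)$ has exactly $3k(A,s)$ points, where $k(A,s)=(|A|+s)^d$ for a constant integer $d \geq 1$.

Let $\tau_A$ be $\sigma$ with one extra atom whose predicate symbol encodes $A$, and let $T$ consist of these templates. Put

$$\bot(\tau_A,n) = \begin{cases} B(I(A,s)) & \text{if } n = 4k(A,s) \text{ for some } s \geq 1,\\ \emptyset & \text{otherwise.}\end{cases}$$

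Since $k(A,s)$ is strictly increasing in $s$, this is well defined and computable in time polynomial in $n+|\tau_A|$. By Lemma 2, the answer to $(\tau_A,4k(A,s))$ is a feature iff $I(A,s')$ is positive for some $s' \leq s$. This holds iff $A$ accepts within $s$ steps. For fixed $A$, the number $4k(A,s)$ is polynomial in $s$, which gives the claimed time bound. □

Finally, consider the assertion that (R), with $\bot$ computable in time polynomial in $n+|\tau|$, always yields an algorithm polynomial in $n+|\tau|$. By Theorem 3(a), it implies P = NP. Conversely, P = NP implies it, because finding an $m \leq n$ and an $m$-atom feature in $\bot(\tau,m)$ is an NP search problem. This reading of the bottom set theorem is therefore equivalent to P = NP.
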